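\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\vs}{v^{\ast}}
\newcommand{\fs}{f^{\ast}}
\newcommand{\eF}{\varepsilon_{\F}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\act}[1]{\left\langle #1 \right\rangle}

\title{Optimal Guarantees for Fitted Value Iteration over Nonconvex Classes with Applications to Policy Evaluation and Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

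\begin{document}
\maketitle

\begin{abstract}
On-policy temporal-difference methods with linear function approximation converge to within a factor $1/\sqrt{1-\gamma^2}$ of the best approximation of the value function. With a nonconvex class they can fail even when the class contains the value function. We show that the linear guarantee can be recovered for every class, without Bellman completeness and using only least-squares regression over the class. The method alternates a weak proximal step, borrowed from conditional gradient methods for low-rank matrix recovery, with a slow update of the regression target. Its statistical error is minimax optimal. It reaches accuracy $\varepsilon$ with $O((1-\gamma)^{-2}\log(1/\varepsilon))$ regressions, and we prove a matching lower bound for black-box regression methods. When the output must belong to the class, as in model selection, the optimal approximation factor is exactly $\sqrt{(1+\gamma)/(1-\gamma)}$, and one further regression comes arbitrarily close to it.
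\end{abstract}

\section{Introduction}

This paper is about solving, from samples, the fixed-point equation
\begin{equation}\label{eq:model}
	v=\T v,\qquad (\T h)(s):=\E\left[\ell\left(\xi,h(s')\right)\mid s\right].
\end{equation}
Here $(s,\xi,s')$ is a random transition from a state $s\sim\mu$ to a state $s'$, the variable $\xi$ carries side information such as a reward, and $\ell$ is a known function. We assume that $\T$ is a $\rho$-contraction of $L_2(\mu)$ and denote its fixed point by $\vs$. We are given $n$ independent transitions and a function class $\F$, which we can access only by solving least-squares problems over it. The goal is to approximate $\vs$ nearly as well as the best member of $\F$ does.
\medskip

The main instance of Problem \eqref{eq:model} is \textit{policy evaluation}, where $\xi$ is a reward $R$, $\gamma$ is a discount factor, and
\begin{equation}\label{eq:pe}
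	(\T h)(s)=\E\left[R+\gamma h(s')\mid s\right].
\end{equation}
If the data are on-policy, meaning that $\mu$ is stationary, then $\rho=\gamma$. Other instances are off-policy evaluation with occupancy weights \cite{LK} and optimal stopping \cite{TVR99}. In the latter the operator is nonlinear.
\medskip

The standard algorithm is \textit{fitted value iteration}, which repeatedly replaces $h$ by the least-squares projection of $\T h$ onto $\F$. If $\F$ is closed and convex then the projection is nonexpansive and the iteration converges. Neural networks, trees, sparse models and finite lists of candidates are not convex, and for such classes the conclusion is false. Take a single state, zero reward, $\gamma>1/2$ and $\F=\{0,1\}$. Then $\vs=0\in\F$, but the projection of $\T 1=\gamma$ is $1$, so the iteration never leaves $1$. Tsitsiklis and Van Roy \cite{TVR97} gave a smooth nonlinear parametrization for which on-policy temporal-difference (TD) learning diverges. Their example leaves the question that we address: can some regression-based method obtain, for an arbitrary class, the guarantees that are known for linear ones?
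\medskip

The linear case is well understood. The TD fixed point is within a factor $1/\sqrt{1-\gamma^2}$ of the best approximation \cite{TVR99}. Fast statistical rates, and lower bounds of this order on the factor, are given in \cite{MPW}; see also \cite{AJS}, and \cite{DWW} for kernels. Recently, van der Laan and Kallus \cite{LK} analyzed closed convex classes and obtained geometric convergence, fast rates and the factor $1/(1-\rho)$. They point out that nonconvex classes, finite-width networks among them, lie outside their argument. One can apply the convex theory to the convex hull of $\F$, but this is costly. Already for $\rho=0$ the squared statistical error over the hull of a large finite class is of order $n^{-1/2}$ rather than $n^{-1}$ \cite{Tsy,LM}, and projecting onto the hull by conditional gradient steps takes polynomially many regressions in $1/\varepsilon$.
\medskip

Results for nonconvex classes weaken the conclusion or add assumptions. Gradient TD methods converge only locally \cite{Maei}. Convergence of nonlinear TD is known for chains that are nearly reversible, or approximators that are nearly linear \cite{BB,Cai}. The usual analyses of fitted iteration assume \textit{Bellman completeness}, namely that $\T\F$ is nearly contained in $\F$ \cite{MS,CJ}. Moment-based estimators require a min-max problem over a pair of classes \cite{Uehara,ZW}. The tournament of Xie and Jiang \cite{XJ} handles any finite class, and also control, under a coverage condition that is incomparable to ours. However, it enumerates all pairs of functions, measures approximation in the supremum norm, and has squared error of order $n^{-1/2}$.
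\medskip

Our approach comes from low-rank matrix optimization. Garber, Kaplan and Sabach \cite{GKS}, extending an idea of Allen-Zhu et al.\ \cite{AHHL}, minimize a strongly convex function of a sum of two blocks. One block takes a simple step. The other answers with a long proximal step, centered so as to account for that move, and the result is averaged into the iterate with a small weight. The proximal step only has to do as well as one fixed comparator, so it can be computed over a \textit{nonconvex} set that contains the comparator. In \cite{GKS} this is a set of low-rank matrices (see \cite{Garber26} for later work on such \textit{weak proximal} steps). Here it is $\F$, and the two blocks are the current fit and the function that generates the regression labels. The analysis of \cite{GKS} does not carry over, because Problem \eqref{eq:model} has no objective function, and we replace it with a potential that couples the two blocks. Our results are, informally, the following.
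\begin{enumerate}
	\item For every class $\F$, the method attains an approximation factor arbitrarily close to $1/\sqrt{1-\rho^2}$. For a finite class its squared statistical error is $O(\log|\F|/((1-\rho)^2n))$. It uses $O((1-\rho)^{-2}\log(1/\varepsilon))$ regressions, all on the same sample, and returns a convex combination of members of $\F$.
	\item One more regression produces a single member of $\F$, with a factor arbitrarily close to $\sqrt{(1+\rho)/(1-\rho)}$ and the same statistical error.
	\item Already for on-policy evaluation, no estimator improves either factor or the order of the statistical error. No black-box regression method improves the order of the number of regressions.
\end{enumerate}
Table \ref{table:results} compares these results with earlier ones, and Section \ref{sec:context} discusses applications.

\begin{table}[t]\renewcommand{\arraystretch}{1.4}
\begin{center}{\footnotesize
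\begin{tabular}{|l|l|c|c|c|}\hline
	method & class & approx.\ factor & stat.\ error & regressions\\ \hline
	projected iteration, TD \cite{TVR99,MPW} & linear & $1/\sqrt{1-\rho^2}$ & $1/n$ & $\frac{\log(1/\varepsilon)}{1-\rho}$\\ \hline
	fitted iteration \cite{LK} & convex & $1/(1-\rho)$ & $1/n$ & $\frac{\log(1/\varepsilon)}{1-\rho}$\\ \hline
	\cite{LK} over the convex hull & arbitrary & $1/(1-\rho)$ & $1/\sqrt n$ & $\mathrm{poly}(1/\varepsilon)$\\ \hline
	Theorem \ref{thm:1} & arbitrary & $1/\sqrt{1-\rho^2}$ & $1/n$ & $\frac{\log(1/\varepsilon)}{(1-\rho)^2}$\\ \hline
	Theorem \ref{thm:2} (output in $\F$) & arbitrary & $\sqrt{\frac{1+\rho}{1-\rho}}$ & $1/n$ & $\frac{\log(1/\varepsilon)}{(1-\rho)^2}$\\ \hline
\end{tabular}}
\caption{Simplified guarantees for Problem \eqref{eq:model} without Bellman completeness. The fourth column shows how the squared statistical error depends on $n$ for finite or parametric classes, up to logarithms. The factors in the last two rows are attained up to any fixed relative slack.}
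\label{table:results}
\end{center}
\end{table}

\section{Preliminaries}

We write $\norm{\cdot}$ and $\act{\cdot,\cdot}$ for the norm and inner product of $L_2(\mu)$, and $\conv\F$ for the set of finite convex combinations of members of $\F$. The \textit{label} generated by a function $h$ is $\ell_h:=\ell(\xi,h(s'))$. Labels are assumed to be square integrable, so that
\[
	\E\left[u(s)\,\ell_h\right]=\act{u,\T h}\qquad\text{for all }u\in L_2(\mu).
\]
We write $\hE$ for the average over the $n$ observed transitions. We also consider the \textit{exact setting}, in which $\hE$ is replaced by $\E$.

\subsection{Contractions and regression methods}

\begin{definition}[contraction]
	An operator $\T$ on $L_2(\mu)$ is a $\rho$-contraction, where $0\le\rho<1$, if $\norm{\T h-\T h'}\le\rho\norm{h-h'}$ for all $h,h'$.
\end{definition}
Suppose that $\ell(\xi,\cdot)$ is $\gamma$-Lipschitz and that the law of $s'$ is at most $C\mu$. By Jensen's inequality,
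\begin{equation}\label{eq:contr}
	\norm{\T h-\T h'}^2\le\gamma^2\,\E\left[(h(s')-h'(s'))^2\right]\le\gamma^2C\norm{h-h'}^2 .
\end{equation}
Hence we may take $\rho=\gamma\sqrt C$ whenever this number is below one.
\medskip

The next definition is the model for our lower bound on the number of regressions.
\begin{definition}[black-box regression method]\label{def:bb}
	Consider Problem \eqref{eq:pe} in the exact setting. A black-box regression method makes a sequence of calls. After receiving $g_1,\dots,g_t\in\F$, it is told the law of
	\[
		O_t:=\left(R,\,g_1(s),g_1(s'),\dots,g_t(s),g_t(s')\right).
	\]
	It then chooses, possibly at random, a measurable loss $\Lambda\ge0$, and receives a minimizer over $g\in\F$ of $\E\,\Lambda(g(s),O_t)$ or, if it prefers, of $\E\,\Lambda(g(s'),O_t)$. Its output after $t$ calls is a measurable function of $g_1(s),\dots,g_t(s)$.
\end{definition}
The model contains fitted iteration with any damping, momentum, boosting or reweighting based on earlier fits. It also allows solving the TD equations over the span of those fits. It excludes methods that inspect the representation of states, and losses that involve $g(s)$ and $g(s')$ together.

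\section{Algorithm and Results}

All upper bounds are proved under the following assumption. Its second item is not needed in the exact setting.
\begin{assumption}\label{ass}
\begin{itemize}
	\item $\T$ is a $\rho$-contraction of $L_2(\mu)$, and $\F\subset L_2(\mu)$.
	\item The members of $\F$ and the variable $\ell(\xi,0)$ are bounded by $B$ in absolute value, and $\ell(\xi,\cdot)$ is $1$-Lipschitz. Some $N$ members of $\F$ form a $(B/n)$-net of $\F$ in the supremum norm.
\end{itemize}
\end{assumption}
For a finite class one can take $N=|\F|$. We fix any comparator $\fs\in\F$, to be thought of as a best approximation of $\vs$, and set
\[
	\eF:=\norm{\fs-\vs},\qquad \alpha:=1-\rho^2 .
\]
The algorithm knows $\rho$, but neither $\fs$ nor $\eF$.

\begin{algorithm}
\caption{Alternating Weak Proximal Value Iteration}\label{alg}
\begin{algorithmic}[1]
	\STATE input: $\theta\in(0,1/10]$. Set $\eta=\theta\alpha/9$.
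	\STATE let $f_1=h_1$ be any member of $\F$.
	\FOR{$t=1,2,\ldots$}
	\STATE $h_{t+1}=\left(h_t+\theta\eta f_t\right)/\left(1+\theta\eta\right)$,
	\STATE $g_t\in\argmin\limits_{g\in\F}\Big\{\phi_t(g):=\hE\Big[\Big(g(s)-f_t(s)-\frac{1}{2\eta}\big(\ell_{h_{t+1}}-f_t(s)\big)\Big)^2\Big]\Big\}$,\\
	\COMMENT{Theorem \ref{thm:1} only needs some $g_t\in\F$ with $\phi_t(g_t)\le\phi_t(\fs)$}
	\STATE $f_{t+1}=(1-\eta)f_t+\eta g_t$.
	\ENDFOR
\end{algorithmic}
\end{algorithm}

Step 4 moves the target $h_t$ slowly towards the fit $f_t$, in the way that target networks are updated in practice \cite{DDPG}. Step 5 is an ordinary unweighted regression, in which the TD error $\ell_{h_{t+1}}-f_t(s)$ is magnified by $1/(2\eta)$. Step 6 gives the result a weight of only $\eta$. Steps 5 and 6 together are the weak proximal update of \cite{AHHL,GKS}. We double the proximal term, which leaves a spare quadratic term that absorbs the sampling error. Such a term plays the same role in the theory of aggregation \cite{Aud,DRZ,LRS}. The iteration needs $f_t$ and $h_t$ only at the $2n$ observed states, so apart from computing and evaluating $g_t$ it takes $O(n)$ time.

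\subsection{Outline of the main results}

We first give short versions of the theorems. Versions with explicit constants appear next to the proofs, in Sections \ref{sec:analysis} and \ref{sec:lower}. Let $D:=\norm{f_1-\vs}$.

\begin{theorem}\label{thm:1}
	With probability at least $1-\delta$, for all $t\ge1$,
	\[
		\norm{h_{t+1}-\vs}^2\le\frac{1+O(\theta)}{1-\rho^2}\,\eF^2+O\left(\frac{B^2\log(eN/\delta)}{\theta(1-\rho)^2n}\right)+O(D^2)\,e^{-\Omega(\theta^2(1-\rho)^2t)} .
	\]
\end{theorem}
\begin{remark}
	The statistical term does not grow with $t$, although the same sample is reused adaptively and $h_{t+1}$ combines up to $t$ members of $\F$.
\end{remark}

\begin{theorem}\label{thm:2}
	After $t=\Omega(\theta^{-3}(1-\rho)^{-2})$ iterations, one further regression gives a function $\hat g\in\F$ which satisfies the bound of Theorem \ref{thm:1} with $1/(1-\rho^2)$ replaced by $(1+\rho)/(1-\rho)$.
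\end{theorem}

\begin{theorem}\label{thm:3}
	For on-policy evaluation, the leading constants in Theorems \ref{thm:1} and \ref{thm:2} and the order of the statistical term are optimal. Even when $\vs\in\F$, a black-box regression method needs $\Omega((1-\gamma)^{-2}\log(1/\varepsilon))$ calls to reach relative error $\varepsilon$.
\end{theorem}
\begin{remark}
	Nonconvexity therefore costs nothing in the worst-case approximation factor if the output may be an average, and costs exactly a factor $1+\gamma$ if it may not. This resembles the gap between the factors $2$ and $3$ in density estimation \cite{BKM}. Nonconvexity also has a computational price, since $O((1-\gamma)^{-1}\log(1/\varepsilon))$ regressions suffice for convex classes.
\end{remark}

\subsection{Putting the results in the context of reinforcement learning}\label{sec:context}

\subsubsection{Policy evaluation with nonlinear approximators}
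Suppose that $\F$ consists of bounded networks with parameters in $[-1,1]^p$, and that the map from parameters to functions is $G$-Lipschitz in the supremum norms. Then $\log N\le p\log(1+2Gn/B)$, and Theorem \ref{thm:1} gives squared statistical error of order $p/((1-\gamma)^2n)$, up to logarithms and the scale $B^2$. Neither large width nor reversibility is required. This is a reduction to supervised learning, and the regressions may themselves be hard, although they only have to match the training error of one fixed network. When regression is tractable, the whole algorithm runs in polynomial time. An example is the class of step functions with $k$ pieces on a finite ordered state space, where regression is a dynamic program. If $k$-step transitions are available, the results apply with $\rho=\gamma^k$, and both factors tend to the Monte Carlo value $1$ as $k$ grows.

\subsubsection{Selecting among candidate value functions}
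Let $\F$ be a list of $N$ estimates, for instance from different hyperparameter settings, and let the sample be held-out transitions. A regression then takes $O(Nn)$ time. Theorem \ref{thm:2} gives a selection rule with the optimal approximation factor and with running time linear in $N$. It needs no auxiliary class for estimating Bellman errors.

\subsubsection{Off-policy evaluation with occupancy weights}
Let $s$ be a state-action pair and let $\mu$ be the $\gamma$-discounted occupancy measure of the target policy. As observed in \cite{LK}, the law of $s'$ is then at most $\mu/\gamma$, so $\rho=\sqrt\gamma$ by \eqref{eq:contr}. If the density of $\mu$ with respect to the data distribution is known and bounded by $W$, rejection sampling gives about $n/W$ transitions from $\mu$. For known weights, Theorem \ref{thm:1} thus removes the convexity assumption of \cite{LK} and improves their factor $1/(1-\sqrt\gamma)$ to essentially $1/\sqrt{1-\gamma}$. We do not treat estimated weights, which \cite{LK} also covers.

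\subsubsection{Optimal stopping}
If stopping at $s'$ pays $U(s')$, the continuation value solves Problem \eqref{eq:model} with $\xi=(R,U(s'))$ and $\ell(\xi,a)=R+\gamma\max\{U(s'),a\}$. For a stationary chain, \eqref{eq:contr} gives $\rho=\gamma$. So the guarantee of \cite{TVR99} for approximating the continuation value extends from linear classes to all classes.

\section{Rate of Convergence Analysis}\label{sec:analysis}

This section proves Theorems \ref{thm:1} and \ref{thm:2}. The sample enters only through the following property: for some $\tau\ge0$, all $g,g'\in\F$ and all $f,h\in\conv\F$,
\begin{equation}\label{eq:event}
	2\big(\hE-\E\big)\Big[\big(g(s)-g'(s)\big)\big(\ell_h-f(s)\big)\Big]\le\frac{\eta}{2}\norm{g-g'}^2+\tau .
\end{equation}
In the exact setting \eqref{eq:event} holds with $\tau=0$. Otherwise, by Lemma \ref{lem:dev} in the appendix, it holds with probability at least $1-\delta$ for
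\begin{equation}\label{eq:tau}
	\tau=\frac{650B^2\log(eN/\delta)}{\eta n}.
\end{equation}
The rest of the argument is deterministic. Note that $f_t,h_t\in\conv\F$ for all $t$. We use the notation
\[
	e_t:=h_{t+1}-\vs,\qquad d_t:=f_t-h_{t+1},\qquad r_t:=\T h_{t+1}-f_t,
\]
and we track a potential and its normalized decrease,
\[
	\Phi_t:=\norm{h_t-\vs}^2+\theta\norm{\T h_t-f_t}^2,\qquad \Delta_t:=\frac{\Phi_t-\Phi_{t+1}}{\theta\eta}.
\]
Both theorems rest on one inequality.

\begin{proposition}\label{prop}
	Assume \eqref{eq:event}. For every $t\ge1$ and every $g\in\F$ with $\phi_t(g_t)\le\phi_t(g)$,
	\begin{align}
		-\Delta_t\le{}&\norm{f_t-\vs}^2-\norm{e_t}^2-\norm{d_t}^2+2\theta\norm{r_t}\norm{d_t}\nonumber\\
		&-2\act{r_t,g-f_t}+3\eta\norm{g-f_t}^2+\tau .\label{eq:master}
	\end{align}
\end{proposition}
\begin{proof}
	We begin with the target block. Step 4 says that $h_{t+1}-h_t=\theta\eta d_t$. Since $e_t+d_t=f_t-\vs$,
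	\begin{align}
		\norm{h_{t+1}-\vs}^2-\norm{h_t-\vs}^2&=\norm{e_t}^2-\norm{e_t-\theta\eta d_t}^2\le2\theta\eta\act{e_t,d_t}\nonumber\\
		&=\theta\eta\left(\norm{f_t-\vs}^2-\norm{e_t}^2-\norm{d_t}^2\right).\label{eq:p1}
	\end{align}
	By contraction, $\T h_t-f_t$ is within distance $\theta\eta\norm{d_t}$ of $r_t$. Expanding the square gives
	\begin{equation}\label{eq:p2}
		\norm{r_t}^2-\norm{\T h_t-f_t}^2\le2\theta\eta\norm{r_t}\norm{d_t}.
	\end{equation}

	We turn to the regression. Put $u:=g_t-f_t$, $w:=g-f_t$ and
	\[
		\tilde f:=f_t+\eta(u+w)=(1-2\eta)f_t+\eta g_t+\eta g\in\conv\F .
	\]
	Factoring a difference of squares, we obtain
	\begin{align*}
		0\le2\eta\left(\phi_t(g)-\phi_t(g_t)\right)&=2\,\hE\Big[\big(g_t(s)-g(s)\big)\big(\ell_{h_{t+1}}-\tilde f(s)\big)\Big]\\
		&\underset{(a)}{\le}2\act{u-w,\;r_t-\eta(u+w)}+\frac{\eta}{2}\norm{u-w}^2+\tau\\
		&\underset{(b)}{\le}2\act{r_t,u}-\eta\norm{u}^2-2\act{r_t,w}+3\eta\norm{w}^2+\tau,
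	\end{align*}
	where (a) is \eqref{eq:event} and (b) uses $\norm{u-w}^2\le2\norm{u}^2+2\norm{w}^2$. Since $\T h_{t+1}-f_{t+1}=r_t-\eta u$, it follows that
	\begin{align}
		\norm{\T h_{t+1}-f_{t+1}}^2-\norm{r_t}^2&=-\eta\left(2\act{r_t,u}-\eta\norm{u}^2\right)\nonumber\\
		&\le\eta\left(-2\act{r_t,w}+3\eta\norm{w}^2+\tau\right).\label{eq:p3}
	\end{align}
	Add \eqref{eq:p1} to $\theta$ times the sum of \eqref{eq:p2} and \eqref{eq:p3}, and divide by $\theta\eta$.
\end{proof}

The function $g_t$ does not appear on the right side of \eqref{eq:master}. It may jump between distant parts of $\F$ from one iteration to the next, and we never need to control these jumps. Here is the full version of Theorem \ref{thm:1}; the short version follows by substituting \eqref{eq:tau}.

\begin{theorem}\label{thm:1full}
	Assume \eqref{eq:event}, and that $\phi_t(g_t)\le\phi_t(\fs)$ for all $t$. Then for all $t\ge1$,
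	\[
		\norm{h_{t+1}-\vs}^2\le\Phi_{t+1}\le\frac{1+10\theta}{\alpha}\,\eF^2+\frac{2\tau}{\alpha}+2D^2\exp\left(-\frac{\theta^2\alpha^2t}{12}\right).
	\]
\end{theorem}
\begin{proof}
	We apply Proposition \ref{prop} with $g=\fs$. Since $r_t+(f_t-\vs)=\T h_{t+1}-\vs$ has norm at most $\rho\norm{e_t}$,
	\begin{align*}
		-2\act{r_t,\fs-f_t}&\le2\act{r_t,f_t-\vs}+2\eF\norm{r_t}\\
		&\le\rho^2\norm{e_t}^2-\norm{r_t}^2-\norm{f_t-\vs}^2+2\eF\norm{r_t}.
	\end{align*}
	The term $\norm{f_t-\vs}^2$ cancels the one in \eqref{eq:master}. For the other terms we use $\fs-f_t=(\fs-\vs)-e_t-d_t$, the choice $9\eta=\theta\alpha$, and Young's inequality:
	\begin{gather*}
		3\eta\norm{\fs-f_t}^2\le\theta\alpha\left(\eF^2+\norm{e_t}^2+\norm{d_t}^2\right),\\
		2\theta\norm{r_t}\norm{d_t}\le\theta\norm{r_t}^2+\theta\norm{d_t}^2,\qquad
		2\eF\norm{r_t}\le(1-3\theta)\norm{r_t}^2+\frac{\eF^2}{1-3\theta}.
	\end{gather*}
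	With $K:=\left(\frac{1}{1-3\theta}+\theta\right)\eF^2+\tau$, and using $\alpha\le1$, inequality \eqref{eq:master} becomes
	\begin{equation}\label{eq:descent}
		(1-\theta)\alpha\norm{e_t}^2+(1-2\theta)\norm{d_t}^2+2\theta\norm{r_t}^2\le\Delta_t+K .
	\end{equation}

	Next we compare the left side with the potential. The functions $h_t-\vs$ and $\T h_t-f_t$ are within distance $\theta\eta\norm{d_t}$ of $e_t$ and $r_t$, respectively. Hence
	\begin{align*}
		\Phi_t&\le(1+\theta)\norm{e_t}^2+2\theta\norm{r_t}^2+\left(1+\theta^{-1}+2\theta\right)\theta^2\eta^2\norm{d_t}^2\\
		&\le(1+\theta)\norm{e_t}^2+2\theta\norm{r_t}^2+\norm{d_t}^2 .
	\end{align*}
	Let $\lambda:=(1-2\theta)\alpha$. Since $(1-2\theta)(1+\theta)\le1-\theta$, the left side of \eqref{eq:descent} is at least $\lambda\Phi_t$. Thus $\Phi_{t+1}\le(1-\theta\eta\lambda)\Phi_t+\theta\eta K$, and by induction
	\[
		\Phi_{t+1}\le e^{-\theta\eta\lambda t}\,\Phi_1+K/\lambda .
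	\]

	It remains to bound the constants. We have $\theta\eta\lambda\ge\theta^2\alpha^2/12$ and $\lambda\ge\alpha/2$. From $\norm{\T f_1-f_1}\le2D$ we get $\Phi_1\le(1+4\theta)D^2\le2D^2$. Finally, $\left(\frac{1}{1-3\theta}+\theta\right)/(1-2\theta)$ is convex on $[0,1/10]$, equals $1$ at $0$ and is less than $2$ at $1/10$. It is therefore at most $1+10\theta$.
\end{proof}

\begin{remark}
	Suppose the regressions are inexact, so that only $\phi_t(g_t)\le\phi_t(\fs)+\varepsilon_{\mathrm{opt}}$. The proof of Proposition \ref{prop} then gives \eqref{eq:master} for $g=\fs$ with $\tau+2\eta\varepsilon_{\mathrm{opt}}$ in place of $\tau$. The bound of Theorem \ref{thm:1full} increases by less than $\theta\varepsilon_{\mathrm{opt}}$.
\end{remark}

We now consider outputs in $\F$. The idea is that, on average along the iterations, the regression loss of every $g\in\F$ equals $\norm{g-\vs}^2$ up to a common additive constant and a factor $1\pm\rho$.

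\begin{theorem}\label{thm:2full}
	Assume \eqref{eq:event}, and that $g_t$ minimizes $\phi_t$ over $\F$ for all $t$. Let $M\ge9\theta^{-3}\alpha^{-2}$ be an integer and let
	\[
		\hat g\in\argmin_{g\in\F}\hE\left[\left(g(s)-\bar\ell\right)^2\right],\qquad\bar\ell:=\frac1M\sum_{t=M+1}^{2M}\ell_{h_{t+1}} .
	\]
	Then, with $E_M:=D^2\exp(-\theta^2\alpha^2M/12)$,
	\[
		\norm{\hat g-\vs}^2\le(1+10\theta)\,\frac{1+\rho}{1-\rho}\,\eF^2+\frac{12\tau}{\alpha}+5E_M .
	\]
\end{theorem}
\begin{proof}
	For $g\in\F$ define
	\begin{align*}
		\sigma_t(g)&:=\norm{g-f_t}^2+\norm{f_t-\vs}^2-2\act{r_t,g-f_t}\\
		&\phantom{:}=\norm{g-\T h_{t+1}}^2+\norm{f_t-\vs}^2-\norm{r_t}^2 .
	\end{align*}
	Since $f_t-\vs=(\T h_{t+1}-\vs)-r_t$, we have $\norm{g-\vs}^2=\sigma_t(g)+2\act{g-f_t,\T h_{t+1}-\vs}$. By contraction,
	\begin{equation}\label{eq:s1}
		\left|\norm{g-\vs}^2-\sigma_t(g)\right|\le2\rho\norm{g-f_t}\norm{e_t}\le\rho\left(\norm{g-f_t}^2+\norm{e_t}^2\right).
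	\end{equation}
	Proposition \ref{prop} now applies to every $g\in\F$, and it yields
	\begin{align}
		(1-3\eta)\left(\norm{g-f_t}^2+\norm{e_t}^2\right)&\underset{(a)}{\le}\sigma_t(g)+\Delta_t+\theta^2\norm{r_t}^2+\tau\nonumber\\
		&\underset{(b)}{\le}\sigma_t(g)+\left(1+\frac\theta2\right)\Delta_t+\frac{\theta K}{2}+\tau .\label{eq:s2}
	\end{align}
	Here (a) uses $2\theta\norm{r_t}\norm{d_t}-\norm{d_t}^2\le\theta^2\norm{r_t}^2$, and (b) uses $2\theta\norm{r_t}^2\le\Delta_t+K$, which follows from \eqref{eq:descent}.

	We average over $t=M+1,\dots,2M$. The terms $\Delta_t$ telescope. By the choice of $M$ and Theorem \ref{thm:1full}, their average is at most
	\[
		\frac{\Phi_{M+1}}{\theta\eta M}\le\theta\alpha\Phi_{M+1}\le2\theta\left(\eF^2+\tau+\alpha E_M\right).
	\]
	As $K\le2\eF^2+\tau$, the average of the last three terms of \eqref{eq:s2} is at most
	\[
		\zeta:=4\theta\eF^2+2\tau+\alpha E_M .
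	\]
	Put $\Sigma(g):=\zeta+\frac1M\sum_t\sigma_t(g)$ and $\tilde\rho:=\rho/(1-3\eta)$. Since $3\eta\le\frac23\theta(1-\rho)$, we have $\tilde\rho<1$ and
	\begin{equation}\label{eq:rhot}
		\frac{1+\tilde\rho}{1-\tilde\rho}=\frac{1-3\eta+\rho}{1-3\eta-\rho}\le(1+\theta)\,\frac{1+\rho}{1-\rho}.
	\end{equation}
	The averages of \eqref{eq:s1} and \eqref{eq:s2} combine to give
	\begin{equation}\label{eq:sandwich}
		(1-\tilde\rho)\,\Sigma(g)\le\norm{g-\vs}^2+\zeta\le(1+\tilde\rho)\,\Sigma(g)\qquad\text{for all }g\in\F .
	\end{equation}

	We next show that $\hat g$ nearly minimizes $\Sigma$. Up to an additive constant, $\Sigma(g)=\norm{g-\bar y}^2$, where $\bar y:=\frac1M\sum_t\T h_{t+1}$. Let $\tilde f:=(\hat g+\fs)/2\in\conv\F$. By the optimality of $\hat g$, and by \eqref{eq:event} applied to each $h_{t+1}$,
	\begin{align*}
		0\le2\,\hE\Big[\big(\hat g(s)-\fs(s)\big)\big(\bar\ell-\tilde f(s)\big)\Big]&\le2\big\langle\hat g-\fs,\bar y-\tilde f\big\rangle+\frac\eta2\norm{\hat g-\fs}^2+\tau\\
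		&\le\Sigma(\fs)-\Sigma(\hat g)+\eta\norm{\hat g-\vs}^2+\eta\eF^2+\tau .
	\end{align*}
	Apply the right inequality of \eqref{eq:sandwich} to $\hat g$, then the last display, and then the left inequality of \eqref{eq:sandwich} to $\fs$. Together with \eqref{eq:rhot}, this gives
	\[
		(1-2\eta)\norm{\hat g-\vs}^2\le(1+\theta)\,\frac{1+\rho}{1-\rho}\left(\eF^2+\zeta\right)+2\eta\eF^2+2\tau .
	\]
	The claim follows by substituting $\zeta$ and using $1\le\frac{1+\rho}{1-\rho}\le\frac4\alpha$ and $\eta\le\frac\theta9\le\frac1{90}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

This section proves Theorem \ref{thm:3}. All instances are of the form \eqref{eq:pe} with $\mu$ stationary, so $\rho=\gamma$ and $\alpha=1-\gamma^2$.

\subsection{The number of regressions}

As in the classical lower bounds for first-order methods \cite{NY}, we build an instance in which each call uncovers at most one new element of a fixed sequence.

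\begin{theorem}\label{thm:calls}
	Let $\gamma\in[1/2,1)$, $m:=\lfloor\gamma/\alpha\rfloor+1$ and $t\ge1$. There exist an instance, a finite class $\F\ni\vs$ whose members all have the same norm, and a rule for breaking ties, such that the output $\hat v$ of any black-box regression method after $t$ calls satisfies
	\[
		\norm{\hat v-\vs}\ge\gamma^{\lceil t/m\rceil}\norm{\vs}.
	\]
	Consequently, guaranteeing $\norm{\hat v-\vs}\le\varepsilon\norm{\vs}$ with $\varepsilon\le1/4$ requires $t\ge\frac{\log(1/\varepsilon)}{16(1-\gamma)^2}$.
\end{theorem}
On these instances $D\le2\norm{\vs}$ and $\eF=\tau=0$. Hence Theorem \ref{thm:1full} with $\theta=1/10$ matches the bound up to an absolute constant.

\begin{proof}
	Let $\bar k:=\lceil t/m\rceil$. Let $A$ be the $m\times m$ matrix with $A_{ij}=\alpha/\gamma$ for $i<j$ and $A_{ij}=0$ otherwise. Its row and column sums are at most $(m-1)\alpha/\gamma\le1$, so its spectral norm is at most $1$.

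	A state consists of a real sequence $x_0,x_1,\ldots$ and vectors $z^{(1)},\dots,z^{(\bar k)}\in\mathbb{R}^m$. Under $\mu$ all coordinates are independent standard Gaussians. A transition replaces each $x_q$ by $x_{q+1}$, and each $z^{(k)}$ by $Az^{(k)}$ plus an independent $\mathcal N(0,I-AA^{\top})$ vector. This preserves $\mu$. The reward is $R=x_0$, so $\vs=\sum_{q\ge0}\gamma^qx_q$ and $\norm{\vs}^2=1/\alpha$. The class $\F$ consists of $\vs$ and the functions
	\[
		g_{k,i}:=\sum_{q<k}\gamma^qx_q+\frac{\gamma^k}{\sqrt\alpha}\,z^{(k)}_i,\qquad1\le k\le\bar k,\quad1\le i\le m,
	\]
	each of which has squared norm $1/\alpha$. We order them lexicographically, put $\vs$ last, and break ties in favor of the earliest function.

	Suppose that $g=g_{k,i}$ precedes $g_{l,j}$, and let
	\[
		u:=g_{l,j}-\vs=\frac{\gamma^l}{\sqrt\alpha}\,z^{(l)}_j-\sum_{q\ge l}\gamma^qx_q .
	\]
	For every $(l,j)$, both $u(s)$ and $u(s')$ are uncorrelated with $R$, since $l\ge1$. We claim that they are also uncorrelated with $g(s)$ and $g(s')$. The functions $u$ and $g$ involve disjoint coordinates, so $\E[u(s)g(s)]=\E[u(s')g(s')]=0$. If $l>k$ then the two mixed covariances vanish too, because $g(s)$ and $g(s')$ involve only $x_0,\dots,x_k$ and the $k$-th vector. If $l=k$, then $i<j$ and
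	\[
		\E[u(s)g(s')]=\frac{\gamma^{2k}}{\alpha}A_{ij}-\gamma^k\gamma^{k-1}=0,\qquad
		\E[u(s')g(s)]=\frac{\gamma^{2k}}{\alpha}A_{ji}=0 .
	\]
	This proves the claim.

	For $p\ge0$, let $\tilde O_p$ consist of $R$ and the values at $s$ and $s'$ of the first $p$ functions. Consider any later function $g$, possibly $\vs$. The vector $(g(s),\tilde O_p)$ is a centered Gaussian, and by the claim and the equality of norms its covariance does not depend on $g$. The same holds for $(g(s'),\tilde O_p)$. Therefore, if all answers so far are among the first $p$ functions, then all later functions tie in the next call, whatever the loss. The next answer is thus among the first $p+1$.

	By induction, the answers to $t$ calls are among the first $t\le\bar km$ functions. These do not depend on $x_q$ for $q\ge\bar k$, and so neither does $\hat v$. Hence $\norm{\hat v-\vs}^2\ge\sum_{q\ge\bar k}\gamma^{2q}=\gamma^{2\bar k}\norm{\vs}^2$.

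	Finally, if $\gamma^{\bar k}\le\varepsilon\le1/4$ then $\bar k\ge2$, and $\bar k\ge\gamma\log(1/\varepsilon)/(1-\gamma)$ because $\log(1/\gamma)\le(1-\gamma)/\gamma$. Also $m\ge\gamma/(2(1-\gamma))$. The last statement follows from $t>m(\bar k-1)\ge m\bar k/2$ and $\gamma\ge1/2$.
\end{proof}

\subsection{The approximation factors and the statistical error}

The remaining bounds hold for all estimators. An estimator may be randomized, has unlimited computation, and is given $\gamma$, $\mu$, $\F$ and $n$ transitions. Part (i) is a version, with the exact constant, of the lower bounds for linear classes in \cite{MPW,AJS}. Hiding a random labeling in a large state space is a device also used in \cite{MPW,FKSX}.

\begin{theorem}\label{thm:stat}
	Fix $\gamma\in(0,1)$, $\nu\in(0,1)$, positive integers $n$ and $k$, and an estimator $\hat v$. For each item below there is an instance satisfying Assumption \ref{ass} on which the stated inequality holds with probability at least $1/5$. Here $\eF$ is the distance from $\vs$ to $\F$.
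	\begin{enumerate}
		\item[(i)] $\norm{\hat v-\vs}^2\ge\frac{1-\nu}{1-\gamma^2}\,\eF^2$, where $|\F|=2$, $B=1/(1-\gamma)$ and $\eF=1$.
		\item[(ii)] $\norm{\hat v-\vs}^2\ge\frac{1+\gamma}{1-\gamma}\,\eF^2$, provided that $\hat v$ always lies in $\F$, where $|\F|=2$, $B=1/(1-\gamma)$ and $\eF^2=2/(1+\gamma)$.
		\item[(iii)] $\norm{\hat v-\vs}^2\ge\frac{B^2}{96}\min\left\{1,\frac{k}{(1-\gamma)^2n}\right\}$, where $|\F|=2^k$, $\eF=0$ and $B>0$ is arbitrary.
	\end{enumerate}
\end{theorem}
In (i) and (ii), the quantities $B$ and $\eF$ do not depend on $n$. So a smaller constant cannot be compensated by an additive term that vanishes as $n$ grows.

\begin{proof}
	We use one family of chains for (i) and (ii). A state is $s=(j,x_1,x_2,\ldots)$ with $j\in\{1,\dots,2J\}$ and $x_q\in\{\pm1\}$, and $\mu$ is uniform. Choose a sign $b$ uniformly at random. Independently, choose uniformly a labeling $\chi:\{1,\dots,2J\}\to\{\pm1\}$ that takes each value $J$ times. The reward is $\chi(j)$. The next state is $(j',x_2,x_3,\ldots)$, where $j'$ is uniform among the indices with label $bx_1$. Then $\mu$ is stationary, and the successive rewards are $\chi(j),bx_1,bx_2,\ldots$. Regarding $\chi$ as a function of the state, we get
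	\[
		\vs=\chi+b\gamma\psi,\qquad\psi:=\sum_{q\ge1}\gamma^{q-1}x_q .
	\]
	Here $\norm{\chi}=1$, $\act{\chi,\psi}=0$ and $\norm{\psi}^2=\norm{\vs}^2=1/\alpha$. Both $|\psi|$ and $|\vs|$ are at most $B=1/(1-\gamma)$, so after clipping we may assume $|\hat v|\le B$. The classes chosen below do not depend on $b$ or $\chi$.

	Draw two more independent states $\tilde s_1,\tilde s_2\sim\mu$. Together with the sample they contain $2n+2$ indices. We may generate everything in the following order. First draw $b$, the sequences and the labels of these indices. Then draw $\chi$. Then draw each index uniformly among those that have its label. Given the first stage, the indices are distinct except with probability at most $(2n+2)^2/J$. If they are distinct, they form a uniformly random tuple of distinct indices, by the symmetry of $\chi$. Hence, up to total variation distance $o(1)$ as $J\to\infty$, the three signs $b,\chi(\tilde s_1),\chi(\tilde s_2)$ are uniform, mutually independent, and independent of the sample and of $\tilde s_1,\tilde s_2$. It follows that
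	\begin{gather}
		\Pr\left[b\act{\hat v,\psi}\le0\right]\ge\tfrac12-o(1),\label{eq:blind1}\\
		\E\act{\hat v,\chi}^2=\E\left[\hat v(\tilde s_1)\hat v(\tilde s_2)\chi(\tilde s_1)\chi(\tilde s_2)\right]=o(1).\label{eq:blind2}
	\end{gather}

	For (i), take $\F=\{\gamma\psi,-\gamma\psi\}$, so that $\eF=1$. We have
	\[
		\norm{\hat v-\vs}^2\ge\frac1\alpha-2\act{\hat v,\chi}-2\gamma b\act{\hat v,\psi}.
	\]
	By \eqref{eq:blind1} and \eqref{eq:blind2}, the right side is at least $(1-\nu)/\alpha$ with probability at least $1/2-o(1)$.

	For (ii), take $\F=\{\psi,-\psi\}$. Then
	\[
		\norm{\vs-b\psi}^2=1+\frac{(1-\gamma)^2}{\alpha}=\frac{2}{1+\gamma},\qquad
		\norm{\vs+b\psi}^2=1+\frac{(1+\gamma)^2}{\alpha}=\frac{2}{1-\gamma},
	\]
	and by \eqref{eq:blind1} we have $\hat v=-b\psi$ with probability at least $1/2-o(1)$. In both parts we finish by taking $J$ large and fixing $(b,\chi)$ by averaging.

	Part (iii) is a standard application of Assouad's method. Take $k$ absorbing states with $\mu$ uniform, and let
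	\[
		\F=\{-a,a\}^k,\qquad a:=\frac B4\min\left\{1,\frac{\sqrt{k/n}}{1-\gamma}\right\}.
	\]
	Draw $\vs$ uniformly from $\F$, and let $R\in\{\pm B\}$ have conditional mean $(1-\gamma)\vs(s)$. Put $p:=(1-\gamma)a/B\le1/4$. Flipping one sign of $\vs$ changes the law of the sample by Kullback--Leibler divergence $\frac nk\,p\log\frac{1+p}{1-p}\le\frac{3np^2}{k}\le\frac3{16}$. By Pinsker's inequality the total variation distance is below $1/3$, so $\hat v$ has the wrong sign at each state with probability at least $1/3$. The fraction of wrong signs is therefore at least $1/6$ with probability at least $1/5$, and then $\norm{\hat v-\vs}^2\ge a^2/6$. We fix $\vs$ by averaging.
\end{proof}

\begin{remark}
	In (iii) the rewards are of the same order as the bound on the values, as Assumption \ref{ass} permits. We do not claim that the dependence of the statistical term on $1-\gamma$ is optimal under the further restriction $|R|\le(1-\gamma)B$.
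\end{remark}

\section{Appendix}

We use four standard facts, all of which can be found in \cite{BLM}. Below, $\epsilon_1,\dots,\epsilon_n$ are independent uniform signs, and $Z:=\sup_{q\in\mathcal Q}(\hE-\E)q$ for a separable family $\mathcal Q$ of bounded functions of a transition.
\begin{itemize}
	\item \textit{Symmetrization.} $\E Z\le2\,\E\sup_{q}\frac1n\sum_i\epsilon_iq(s_i,\xi_i,s_i')$.
	\item \textit{Contraction.} If $\varphi_i$ is $c_i$-Lipschitz and $\mathcal A\subset\mathbb R^n$ is bounded, then $\E\sup_{a\in\mathcal A}\sum_i\epsilon_i\varphi_i(a_i)\le\E\sup_{a\in\mathcal A}\sum_i\epsilon_ic_ia_i$.
	\item \textit{Finite maxima.} If $|\mathcal A|\le N$, then $\E\max_{a\in\mathcal A}\sum_i\epsilon_ia_i\le\sqrt{2\log N}\,\max_{a\in\mathcal A}\norm{a}_2$.
	\item \textit{Talagrand's inequality, in Bousquet's form.} If $|q-\E q|\le c$ and $\mathrm{Var}(q)\le\sigma^2$ for all $q\in\mathcal Q$, then with probability at least $1-e^{-x}$ we have $Z\le2\,\E Z+\sigma\sqrt{2x/n}+4cx/(3n)$.
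\end{itemize}

\begin{lemma}\label{lem:dev}
	Under Assumption \ref{ass}, with probability at least $1-\delta$, property \eqref{eq:event} holds with $\tau$ given by \eqref{eq:tau}.
\end{lemma}
\begin{proof}
	Let $L:=\log(eN/\delta)\ge1$ and $\kappa:=B\sqrt{L/n}$, and let $\F_0$ be the net of Assumption \ref{ass}. Fix $g,g'\in\F_0$, put $u:=g-g'$, and let
	\[
		\mathcal Q:=\left\{u(s)\left(\ell_h-f(s)\right):\ f,h\in\conv\F_0\right\}.
	\]
	Since $|u|\le2B$ and $|\ell_h-f(s)|\le3B$, we can take $c=12B^2$ and $\sigma=3B\norm{u}$. The map $a\mapsto u(s_i)\ell(\xi_i,a)$ is $|u(s_i)|$-Lipschitz, so symmetrization and contraction give
	\[
		\E Z\le\frac2n\,\E\sup_{h}\sum_i\epsilon_i|u(s_i)|\,h(s_i')+\frac2n\,\E\sup_{f}\sum_i\epsilon_iu(s_i)f(s_i).
	\]
	Both sums are linear in the function, so the suprema over $\conv\F_0$ are attained on $\F_0$. The bound for finite maxima and Jensen's inequality now give $\E Z\le4B\norm{u}\sqrt{2\log N/n}$. Apply Talagrand's inequality with $x=2L$ and take a union bound over the $N^2$ pairs. With probability at least $1-\delta$, for all of them,
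	\[
		Z\le18\kappa\norm{u}+32\kappa^2 .
	\]

	Now let $g,g'\in\F$ and $f,h\in\conv\F$ be arbitrary. Replace each member of $\F$ that occurs in them by a nearest point of the net. This changes $(g(s)-g'(s))(\ell_h-f(s))$ by at most $10B^2/n\le10\kappa^2$ pointwise, and changes $\norm{g-g'}$ by at most $2B/n\le2\kappa$. The left side of \eqref{eq:event} is therefore at most
	\[
		36\kappa\norm{g-g'}+176\kappa^2\le\frac\eta2\norm{g-g'}^2+\frac{648\kappa^2}{\eta}+176\kappa^2 .
	\]
	Since $\eta\le1/90$, the last two terms sum to at most $650\kappa^2/\eta=\tau$.
\end{proof}

\end{document}
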